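# Information bounds for the stochastic heat equation with jumps observed under noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under measurement noise of level $\varepsilon$, the laws of the stochastic heat equation for different diffusivities $\theta$ are equivalent up to dimension five. We ask whether this remains true when the driving white noise has jumps, and answer the question for every Lévy measure. In dimension one it does. From dimension three on, a single jump of any size reveals $\theta$ exactly. In dimension two a jump of size $a$ reveals $\theta$ if and only if $\theta\le\theta_c:=a^2/(32\pi\varepsilon^2)$. We also determine the minimax rate near this phase transition. For jumps of one size it is the Gaussian rate $T^{-1/2}\varepsilon$ multiplied by $\theta-\theta_c$, uniformly in the observation time $T$, the noise level and the distance to $\theta_c$. The proofs use a bound on the Fisher information of a Gaussian multiplicative chaos near criticality, a parametrix that separates the jumps, and multiscale scan statistics.

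## 1 Introduction

The white noise in a stochastic partial differential equation often represents many small local events, such as the synaptic impulses in the neuron model of Walsh (1981). We keep some of these events in the model and consider, on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,

$$dX_t=\theta\Delta X_t\,dt+dW_t+dJ_t,\qquad X_0=0. \tag{1.1}$$

Here $W$ is a cylindrical Brownian motion and $J$ is a pure jump space-time white noise with Lévy measure $\nu$. A jump of size $a$ at $(s,x)$ deposits the mass $a$ at the point $x$ at time $s$. The diffusivity $\theta>0$ is to be estimated from

$$dY_t=X_t\,dt+\varepsilon\,dV_t,\qquad t\in[0,T], \tag{1.2}$$

where $T\ge1$, $\varepsilon\in(0,1]$, and $V$ is another cylindrical Brownian motion. The three noises are independent, and $\mathbb P_\theta$ denotes the law of $Y$.

Without jumps the problem is well understood. Direct observation of $X$ identifies $\theta$ in finite time (Huebner and Rozovskii, 1995). Pasemann and Reiß (2025, Theorem 3.9 and Section 5.3) show that measurement noise destroys this identifiability for $d\le5$. The laws are then equivalent, and on compact parameter sets their Hellinger distance satisfies

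$$H^2(\mathbb P_{\theta_0},\mathbb P_{\theta_1})\lesssim T\varepsilon^{-(d+2)/2}(\theta_1-\theta_0)^2\qquad(\nu=0). \tag{1.3}$$

The resulting rate $T^{-1/2}\varepsilon^{(d+2)/4}$ is minimax. Space-dependent diffusivities are estimated in Pasemann and Reiß (2024).

This theory uses only the covariance operator of $Y$. Jumps of finite variance change that operator exactly as a larger Gaussian dynamic noise would. Moreover, under a Lindeberg-type condition, solutions driven by small jumps converge in law to the Gaussian solution (Chong and Delerue, 2020, for $d=1$). It is therefore natural to ask: *does measurement noise hide the diffusivity for every driving white noise, or only for a Gaussian one?*

Call a jump *visible* if its size lies in the set $\mathcal A_\theta$ of Table 1.

| dimension | visible sizes $\mathcal A_\theta$ | $\mathbb P_{\theta_0},\mathbb P_{\theta_1}$ equivalent, $\theta_0<\theta_1$ |
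|---|---|---|
| $d=1$ | $\emptyset$ | always |
| $d=2$ | $\{a:a^2\ge32\pi\theta\varepsilon^2\}$ | iff $\nu(\mathcal A_{\theta_0})=0$ |
| $d\ge3$ | $\mathbb R\setminus\{0\}$ | for $d\le5$: iff $\nu=0$ |

*Table 1: Jumps that identify the diffusivity.*

Theorem 4.3 gives an estimator that equals $\theta$ as soon as one visible jump occurs. If none occurs and $d\le5$, the observation is equivalent to pure noise.

In the plane we quantify the transition. Theorem 3.2 extends (1.3) to compound Poisson noise. Theorem 5.1 treats jump noise of unit variance with a single size $a$. With $\theta_c=a^2/(32\pi\varepsilon^2)$, the local minimax rate is

$$(\theta-\theta_c)\,T^{-1/2}\varepsilon\qquad\text{for }\theta>\theta_c, \tag{1.4}$$

while for $\theta\le\theta_c$ the error is zero with probability $1-e^{-T/a^2}$. The covariance of $Y$ does not depend on $\theta_c$ at all.

The constant $32\pi$ comes from comparing energy and entropy. Down to the length scale $e^{-n}$, the response to a jump has squared $L^2$-norm about $a^2n/(4\pi\theta)$, and there are about $e^{4n}$ possible locations in parabolic space-time. The likelihood ratio of one jump is a Gaussian multiplicative chaos in the sense of Kahane (1985), and it is critical when $a^2/(8\pi\theta\varepsilon^2)=4$.

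This mechanism is known for a single signal. Shamov (2016) identifies subcritical chaos with absolutely continuous random shifts. Arias-Castro et al. (2008, Theorem 1.3) find the detection threshold for a path in a tree, including the critical case; see also Lev et al. (2015). Our truncation of the chaos follows the idea in Berestycki (2017). The total mass of a chaos is known to vanish linearly at criticality (Madaule, 2016; Aru et al., 2019). We are not aware of earlier results on its Fisher information. Bounding this information, and treating many overlapping jumps with an unknown response, are the main tasks here.

Section 2 contains general bounds for random shifts, which Section 3 applies to the planar equation. Section 4 proves the classification in Table 1 and Section 5 the rate (1.4). Notation is collected in Appendix A and the more technical proofs in Appendix B.

## 2 Random shifts of cylindrical Gaussian measures

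Let $V$ be white noise on a separable Hilbert space $\mathcal H$, with law $\mathbb Q$. A *signal* $Z$ is a random linear functional on $\mathcal H$, continuous in probability and independent of $V$. We call $Z$ *hidden* if $\operatorname{Law}(Z+V)\ll\mathbb Q$. These are the randomized shifts of Shamov (2016).

**2.1 Lemma.** *Signals with values in $\mathcal H$ are hidden. So are mixtures of hidden signals and finite sums of independent hidden signals. If $Z$ is hidden, then $\operatorname{Law}(Z+V)$ is equivalent to $\mathbb Q$.*

*Proof.* The first claim is the Cameron–Martin theorem. Absolute continuity is preserved by mixing and by convolution, which gives the second. Finally, $\operatorname{Law}(Z+V)$ is quasi-invariant under shifts from $\mathcal H$. The set where its density is positive is thus invariant under these shifts up to null sets, and it has $\mathbb Q$-measure one by the zero-one law. ∎

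The next bound will control infinitely many small jumps. Put $\mathfrak e(t)=e^t-1-t$.

**2.2 Proposition.** *Let $N$ be a Poisson random measure with intensity $m$, and let $Z=\int h_x\,(N-m)(dx)$ with $h_x\in\mathcal H$ and $\int\|h_x\|^2m(dx)<\infty$. Then*

$$\operatorname{KL}\big(\operatorname{Law}(Z+V)\,\big|\,\mathbb Q\big)\le\int\Big[\exp\Big(\int\mathfrak e(\langle h_x,h_{x'}\rangle)\,m(dx')\Big)-1\Big]m(dx).$$

*Proof.* The density is $M(y)=\mathbb E'\exp(y(Z')-\|Z'\|^2/2)$, where $Z'$ is an independent copy of $Z$. Jensen's inequality in $V$ and the exponential formula for Poisson integrals give

$$\mathbb E\log M(Z+V)\le\mathbb E\log\mathbb E'e^{\langle Z,Z'\rangle}=\int\mathbb E\,\mathfrak e(\langle Z,h_x\rangle)\,m(dx).$$

Since $Z$ is centred, a second use of the exponential formula finishes the proof. ∎

We turn to a single signal of infinite energy at a random location. The number $\eta$ measures the distance to criticality.

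**2.3 Proposition.** *Let $\eta\in(0,1]$, $K\ge1$, and let $I$ be a compact interval. Suppose that $f_j^\theta\in L^2(\mathbb R^3;\mathbb R^2)$, $j\ge0$, are smooth in $\theta$ on the $\eta/K$-neighbourhood of $I$ and satisfy there*

$$\|f_j^\theta\|_{L^1}\le Ke^{-2j},\qquad\max_{0\le k\le4}\|\partial_\theta^kf_j^\theta\|\le K,\qquad v_j:=\sum_{i<j}\|f_i^\theta\|^2\le8(1-\eta)j+K. \tag{2.1}$$

*Let $\zeta$ have a law $\Pi$ on $\mathbb R^3$ with density at most $K/\eta$. Then the signal $Z^\theta=(f_j^\theta(\cdot-\zeta))_{j\ge0}$ on $\bigoplus_jL^2$ is hidden. The density $M^\theta$ of $R_\theta=\operatorname{Law}(Z^\theta+V)$ is $C^2$ as a map into $L^1(\mathbb Q)$, and on $I$*

$$\|\partial_\theta^kM^\theta\|_{L^1(\mathbb Q)}\le C\eta^{-k}\quad(k=1,2),\qquad H(R_{\theta_0},R_{\theta_1})\le C\eta^{-1}|\theta_1-\theta_0|. \tag{2.2}$$

*The constant $C$ depends only on $K$.*

*Proof.* Write $V=(V_j)_j$ and

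$$\Lambda_n(z)=\exp\Big(\sum_{j<n}V_j(f_j(\cdot-z))-\frac{v_n}2\Big),\qquad M_n=\int\Lambda_n(z)\,\Pi(dz).$$

Then $M_n$ is the likelihood ratio of the first $n$ components. Let $\mathbb Q_z$ be the law of the observation given $\zeta=z$.

*Step 1: approximation.* We claim that

$$\|M_n-M_m\|_{L^1(\mathbb Q)}\le Ce^{-\eta^2m/4},\qquad n\ge m\ge\eta^{-2}. \tag{2.3}$$

Let $\sigma(z)$ be the first $j\ge m$ with $\log\Lambda_j(z)>(4-2\eta)j+K$, and put $\tilde M_n=\int\Lambda_{n\wedge\sigma(z)}(z)\,\Pi(dz)$. Under $\mathbb Q_z$, the sequence $G_j=\log\Lambda_j(z)-v_j/2$ is a centred Gaussian random walk with variance $v_j$. At $j=\sigma(z)$ we have $G_j>2\eta j+K/2$, and hence $\frac\eta4G_j-\frac{\eta^2}{32}v_j\ge\eta^2m/4$. The maximal inequality for the exponential martingale yields

$$\|M_n-\tilde M_n\|_{L^1}\le2\int\mathbb Q_z(\sigma(z)<\infty)\,\Pi(dz)\le2e^{-\eta^2m/4}.$$

The function $k_j(z)=\langle f_j,f_j(\cdot-z)\rangle$ satisfies $|k_j|\le K^2$ and $\|k_j\|_{L^1}\le K^2e^{-4j}$. For $j\ge m$, independence of the components gives

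$$\begin{aligned}\mathbb E(\tilde M_{j+1}-\tilde M_j)^2&=\iint\mathbb E\big[\Lambda_j(z)\Lambda_j(z')\mathbf 1(\sigma(z)\wedge\sigma(z')>j)\big]\big(e^{k_j(z-z')}-1\big)\,\Pi(dz)\Pi(dz')\\&\le Ce^{(4-2\eta)j}\,\eta^{-1}e^{-4j}.\end{aligned}$$

Here we bounded $\Lambda_j(z)$ by the barrier and used $\mathbb E\Lambda_j(z')=1$. Since $\tilde M$ is a martingale with $\tilde M_m=M_m$, we obtain $\|\tilde M_n-M_m\|_{L^2}\le C\eta^{-1}e^{-\eta m}$. For $m\ge\eta^{-2}$ this is at most $C\eta^{-1}e^{-1/(2\eta)}e^{-\eta m/2}$, which proves (2.3). Thus $M_n$ converges in $L^1$ and $Z^\theta$ is hidden.

*Step 2: derivatives.* With $F=(f_j(\cdot-z))_{j<n}$ we have

$$\partial_\theta^k\log\Lambda_n(z)=V(\partial_\theta^kF)-\langle F,\partial_\theta^kF\rangle-\frac12\sum_{0<l<k}\binom kl\langle\partial_\theta^lF,\partial_\theta^{k-l}F\rangle.$$

Under $\mathbb Q_z$ the first two terms form a centred Gaussian variable of variance at most $K^2n$. The sum is $O(n)$ and is empty for $k=1$. The chain rule and Hölder's inequality give $\|\partial_\theta^kM_n\|_{L^1}\le Cn^{k/2}$ for $k\le4$.

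Put $n_i=2^i\lceil\eta^{-2}\rceil$ and $D_i=M_{n_{i+1}}-M_{n_i}$. The $L^1$-norms of $D_i$ and $\partial_\theta^4D_i$ are bounded by $A_0=Ce^{-2^i/4}$ and $A_4=C4^i\eta^{-4}$. The Landau–Kolmogorov inequality on an interval of length of order $\eta$, which extends to Banach spaces by duality, shows

$$\|\partial_\theta^kD_i\|_{L^1}\le C\big(\eta^{-k}A_0+A_0^{1-k/4}A_4^{k/4}\big).$$

For $k\le3$ this is summable in $i$, and

$$\sup_i\|\partial_\theta^kM_{n_i}\|_{L^1}\le C\eta^{-k}. \tag{2.4}$$

The derivatives converge uniformly in $\theta$, which proves the first part of (2.2).

*Step 3: Fisher information.* We use a local form of the inequality of Glaeser (1963). Let $f>0$ be smooth on $I'=[\theta-l,\theta+l]$, and put $A=\sup_{I'}|f''|+l^{-2}f(\theta)$. Taylor's formula at $\theta\pm\sqrt{f(\theta)/A}$ and the Sobolev inequality give

$$\frac{f'(\theta)^2}{f(\theta)}\le\frac94A\le C\int_{I'}\big(l^{-3}f+|f'''|\big).$$

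Apply this with $l=\eta/(2K)$ to a smooth version of $\theta\mapsto M_{n_i}^\theta$. By (2.4), $\mathbb E[(\partial_\theta M_{n_i})^2/M_{n_i}]\le C\eta^{-2}$ on $I$. Hence $\sqrt{M_{n_i}^\theta}$ is $C\eta^{-1}$-Lipschitz in $L^2(\mathbb Q)$, and we let $i\to\infty$. ∎

## 3 The planar heat equation with jumps under noise

Let $p_u$ be the kernel of $e^{u\Delta}$. The response to a unit jump at $z=(s,x)$ is

$$h_z^\theta(t,y)=\mathbf 1(t>s)\,p_{\theta(t-s)}(y-x).$$

With $S_\theta f=\int h_z^\theta f(z)\,dz$, and with the noises regarded as functionals of space-time test functions, (1.2) reads $Y=S_\theta(W+J)+\varepsilon V$.

For $d=2$ we measure time in units of $\varepsilon$ and space in units of $\varepsilon^{1/2}$. This gives the equivalent model

$$Y=S_\theta(W+J)+V\quad\text{on }D=[0,T']\times(\mathbb R/L\mathbb Z)^2,\qquad T'=T/\varepsilon,\quad L=\varepsilon^{-1/2}. \tag{3.1}$$

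The volume is $|D|=T\varepsilon^{-2}$. A jump $a$ becomes $b=a/\varepsilon$, and the Lévy measure $\tilde\nu$ is the image of $\varepsilon^2\nu$. All planar proofs use these units.

Let $\bar p^\theta$ be the fundamental solution of $\partial_t-\theta\Delta$ on $\mathbb R\times\mathbb R^2$. Fix a smooth function $\chi$ supported in $[-\frac14,\frac14]^3$ and equal to one near the origin. Define

$$w^\theta=\chi\bar p^\theta,\qquad g^\theta=(\partial_t-\theta\Delta)\big((1-\chi)\bar p^\theta\big).$$

Both functions are supported in $\operatorname{supp}\chi\cap\{t\ge0\}$, and $g^\theta$ is smooth, jointly with $\theta$. Their translates by $z$ satisfy

$$h_z^\theta=w_z^\theta+S_\theta g_z^\theta. \tag{3.2}$$

A jump therefore acts as a compactly supported shift of the pair $(V,W)$. Below, $\Theta\subset(0,\infty)$ is a fixed compact interval.

**3.1 Lemma.** *Let $[\theta_0,\theta_1]\subset\Theta$ and $\eta=1-b^2/(32\pi\theta_0)>0$. Let $\zeta$ be uniform on a box in $D$ with sides at most $1/4$ and volume at least $\eta/K$. For $\theta\in[\theta_0,\theta_1]$, the signal $b(w_\zeta^\theta,g_\zeta^\theta)$ is hidden in $(V,W)$, and the laws of the shifted pair satisfy (2.2). The constant depends only on $\Theta$ and $K$.*

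*Proof.* See Appendix B.1. ∎

This leads to the information bound.

**3.2 Theorem.** *Let $d=2$ and let $\theta_0<\theta_1$ lie in $\Theta$. If $\nu(\mathbb R)\le K\varepsilon^{-2}$ and $\nu(\mathcal A_{\theta_0})=0$, then*

$$H^2(\mathbb P_{\theta_0},\mathbb P_{\theta_1})\le CT(\theta_1-\theta_0)^2\Big(\varepsilon^{-2}+\int\Big(1-\frac{a^2}{32\pi\theta_0\varepsilon^2}\Big)^{-2}\nu(da)\Big),$$

*where $C$ depends only on $\Theta$ and $K$.*

**3.3 Remark.** The condition on $\nu(\mathbb R)$ allows jumps of order $\varepsilon$ whose total variance is of order one. If they stay below a fixed fraction of the critical size, we recover the Gaussian bound (1.3). Theorem 5.1 shows that the exponent $-2$ in the integral cannot be improved.

*Proof.* Let $(z_k,b_k)$ be the jumps and put $F^\theta=\sum_kb_kw_{z_k}^\theta$, $G^\theta=\sum_kb_kg_{z_k}^\theta$. Denote by $\mathbb P_{\theta,\theta'}$ the law of

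$$V+F^\theta+S_{\theta'}(W+G^\theta).$$

By (3.2), $\mathbb P_{\theta,\theta}=\mathbb P_\theta$. We change the two parameters separately.

First compare $\mathbb P_{\theta_0,\theta_0}$ with $\mathbb P_{\theta_0,\theta_1}$. By convexity of $H^2$ we may condition on the jumps. Replacing $S_{\theta_0}W$ by $S_{\theta_1}W$ costs at most $C|D|(\theta_1-\theta_0)^2$ in $H^2$, by (1.3). For $G=G^{\theta_0}$ we have

$$(S_{\theta_1}-S_{\theta_0})G=S_{\theta_1}\big((\theta_1-\theta_0)\Delta S_{\theta_0}G\big),\qquad\|\theta_0\Delta S_{\theta_0}\|\le1,$$

where the norm bound is Young's inequality on each Fourier mode. The remaining change is thus a Cameron–Martin shift of $W$. Its mean cost is at most $C(\theta_1-\theta_0)^2\,\mathbb E\|G\|^2\le C|D|(\theta_1-\theta_0)^2$.

Next, $H(\mathbb P_{\theta_0,\theta_1},\mathbb P_{\theta_1,\theta_1})$ is at most the distance between the laws of $(V+F^\theta,W+G^\theta)$ at $\theta_0$ and $\theta_1$. Partition $D$ into boxes with sides in $[\frac18,\frac14]$ and enlarge each by $1/4$ in all directions. Colour the boxes with a bounded number of colours so that enlarged boxes of the same colour are disjoint.

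We change the parameter for one colour at a time. Jumps of the other colours form an independent summand with a fixed law, and omitting them can only increase the distance. The remaining law is a product over the enlarged boxes and their complement, so $H^2$ is subadditive. In one box, condition on the number and sizes of the jumps and change one jump at a time. With $\eta(b)=1-b^2/(32\pi\theta_0)$, Lemma 3.1 and the triangle inequality bound the contribution of this box by

$$C(\theta_1-\theta_0)^2\,\mathbb E\Big(\sum_{z_k\in\text{box}}\eta(b_k)^{-1}\Big)^2\le C(\theta_1-\theta_0)^2(1+K)\int\eta^{-2}\,d\tilde\nu.$$

Summing over the $O(|D|)$ boxes and undoing the scaling proves the claim. ∎

## 4 Equivalence and exact identification

We first construct test functions for (3.1). Put $q_u=p_u-2p_{u+1}+p_{u+2}$. For a trial diffusivity $\tau$, a point $z=(s,x)$ and an integer $n\ge0$, let

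$$\phi_{z,n}^\tau(t,y)=\sqrt{4\pi\tau}\;\mathbf 1(e^{-2n}<t-s\le1)\,q_{\tau(t-s)}(y-x).$$

With the parabolic distance $|z|=|s|^{1/2}+|x|$, define

$$\ell(z,z')=\log_+\frac1{|z-z'|},\qquad\varrho(\tau,\theta)=\frac{2\sqrt{\tau\theta}}{\tau+\theta}.$$

Let $\mathcal E$ be the spatial periodisation of $(1+\log_+|z|^{-1})(1+|z|)^{-6}$. Since parabolic space-time has dimension four, $\mathcal E$ is bounded in $L^1$ and $L^2$ uniformly in $L\ge1$.

**4.1 Lemma.** *Uniformly in $L\ge1$, in $\theta,\tau,\tau'\in\Theta$ and in $z,z',n,n'$, with scalar products over all times,*

$$\langle\phi_{z,n}^\tau,\phi_{z',n'}^{\tau'}\rangle=\varrho(\tau,\tau')\,\big(n\wedge n'\wedge\ell(z,z')\big)+O(1), \tag{4.1}$$

$$\sqrt{4\pi\theta}\,\langle\phi_{z,n}^\tau,h_{z'}^\theta\rangle=\varrho(\tau,\theta)\,\big(n\wedge\ell(z,z')\big)+O(1), \tag{4.2}$$

$$|S_\theta^*\phi_{z,n}^\tau(z')|+|\partial_\theta S_\theta^*\phi_{z,n}^\tau(z')|\le C\,\mathcal E(z'-z). \tag{4.3}$$

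*Proof.* See Appendix B.2. ∎

The increments of $\phi_{z,n}^\tau$ in $n$ have disjoint supports. Hence $n\mapsto V(\phi_{z,n}^\tau)$ is a Brownian motion sampled at times $n+O(1)$. The next lemma compares the whole field with this walk at one point.

**4.2 Lemma.** *Let $\xi=V$ or $\xi=V+S_\theta W$, and let $\Gamma_n$ be an $e^{-n}$-separated set of diameter at most $R$. Fix $z^*$ and put $i(z)=\lfloor n\wedge\ell(z,z^*)\rfloor$. For $x\ge0$, with probability at least $1-C_R(n+1)e^{-x}$,*

$$\big|\xi(\phi_{z,n}^\tau)-\xi(\phi_{z^*,i(z)}^\tau)\big|\le\sqrt8\,(n-i(z))+x\qquad\text{for all }z\in\Gamma_n.$$

*Proof.* At most $C_Re^{4(n-i)}$ points have $i(z)=i$. For each of them the difference is centred Gaussian with variance $n-i+O(1)$, by (4.1) and (4.3). The Chernoff bound with parameter $\sqrt8$ bounds the probability of a violation by $Ce^{-4(n-i)-\sqrt8x}$. Sum over $z$ and $i$. ∎

We can now state the classification.

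**4.3 Theorem.** *Let $\nu$ be any Lévy measure and let $E_\theta$ be the event that $J$ has a jump with size in $\mathcal A_\theta$.*

*(a) If $d\le5$ and $\nu(\mathcal A_\theta)<\infty$, the law of $Y$ given $E_\theta^c$ is equivalent to the law of $\varepsilon V$.*

*(b) There is an estimator $\hat\theta$, not depending on $\nu$, such that for every $\theta>0$, almost surely, $\hat\theta=\theta$ on $E_\theta$ and $\hat\theta=0$ on $E_\theta^c$.*

*(c) For $d\le5$ and $\theta_0<\theta_1$, the laws $\mathbb P_{\theta_0}$ and $\mathbb P_{\theta_1}$ are equivalent if and only if $\nu(\mathcal A_{\theta_0})=0$.*

**4.4 Remark.** The estimator is exact with probability $1-e^{-T\nu(\mathcal A_\theta)}$. For $d\le5$, no estimator $\tilde\theta$ improves on this at more than countably many parameters. Indeed, only countably many of the disjoint events $\{\tilde\theta=\theta\}$ have positive probability under pure noise, and (a) applies to all others.

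*Proof of (a).* On the Fourier mode $k\ne0$, the kernel of $S_\theta S_\theta^*$ is bounded by $C|k|^{-2}e^{-c|k|^2|t-s|}$. This operator is therefore Hilbert–Schmidt for $d\le5$, and $S_\theta W$ is hidden by the Feldman–Hájek theorem. Conditioning on $E_\theta^c$ restricts $\nu$ to $\mathcal A_\theta^c$. By Lemma 2.1 it suffices to show that the remaining jumps are hidden.

For $d\ge3$ no jumps remain. For $d=1$ we have $\sup_z\|h_z^\theta\|<\infty$, so $S_\theta J$ takes values in $L^2$.

Let $d=2$. Consider first the compensated jumps with $|b|\le b_0$, and smooth their response by $e^{r\Delta}$. Uniformly in $r>0$,

$$0\le\langle e^{r\Delta}h_z^\theta,e^{r\Delta}h_{z'}^\theta\rangle=\int_{s\vee s'}^{T'}p_{\theta(2t-s-s')+2r}(x-x')\,dt\le C\big(1+\log_+|s-s'|^{-1}\big).$$

Choose $b_0$ with $Cb_0^2<1$. Since $\mathfrak e(t)\le t^2e^{|t|}$, Proposition 2.2 bounds the relative entropy by

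$$|D|\int_{|b|\le b_0}\big(e^{C'b^2}-1\big)\,\tilde\nu(db)<\infty.$$

By lower semicontinuity the bound persists as $r\downarrow0$. The small jumps are thus hidden.

The other jumps are finite in number and satisfy $b^2<32\pi\theta$. For one of them, Lemma 3.1, (3.2) and mixing over boxes give

$$\operatorname{Law}(bh_\zeta^\theta+S_\theta W+V)\ll\operatorname{Law}(S_\theta W+V).$$

The laws of $S_\theta W+V$ and $V$ are equivalent, so $bh_\zeta^\theta$ is hidden. Lemma 2.1 completes the proof. ∎

*Proof of (b).* For $d=1$ take $\hat\theta=0$. The case $d\ge3$ is treated in Appendix B.2, so let $d=2$.

Condition on the finitely many visible jumps $(z_k,b_k)$. By (a), almost sure statements may be checked for $Y=\sum_kb_kh_{z_k}^\theta+V$. To evaluate all test functions, append independent white noise on the time interval $(T',T'+1]$. Continuing the functions $h_{z_k}^\theta$ to that interval is a Cameron–Martin shift, so we may do this as well. The estimator constructed below is almost surely constant in the appended noise. Its essential infimum over that noise is then a non-randomised estimator with the same property.

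Let $\Gamma_n$ be a maximal $e^{-n}$-separated subset of $D$. For a compact interval $I\subset(0,\infty)$ with distinct rational endpoints, put

$$A_n(I)=\max_{\tau\in I\cap n^{-1}\mathbb Z}\;\max_{z\in\Gamma_n}|Y(\phi_{z,n}^\tau)|-\sqrt8\,n.$$

Call $I$ *active* if $\limsup_nA_n(I)/\sqrt n>0$. Let $\gamma=\max_k|b_k|/\sqrt{4\pi\theta}$, with $\gamma=0$ if there is no visible jump, and set

$$\mathcal K=\{\tau>0:\gamma\varrho(\tau,\theta)\ge\sqrt8\}.$$

Suppose first that $I\cap\mathcal K=\emptyset$, so that $\gamma\varrho\le\sqrt8-\kappa$ on $I$ for some $\kappa>0$. Apply Lemma 4.2 with $x=n^{1/4}$ at each $z_k$, or at an arbitrary point if there is none. The Chernoff bound also gives

$$\mathbb P\big(|V(\phi_{z_k,i}^\tau)|>\kappa i+n^{1/4}\big)\le Ce^{-2\kappa n^{1/4}}.$$

These probabilities are summable over $i\le n$, the grid of $\tau$, and $n$. Compare each $z\in\Gamma_n$ with its nearest $z_k$ and write $i=i(z)$. The other jumps contribute $O(1)$, so (4.2) gives, for all large $n$,

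$$|Y(\phi_{z,n}^\tau)|\le(\sqrt8-\kappa)i+\kappa i+\sqrt8(n-i)+2n^{1/4}+O(1).$$

Hence $I$ is almost surely inactive.

Now suppose that $\tau\in\mathcal K$ is an interior point of $I$, and let $z^*$ be the location of a largest jump. Choose grid points with $|\tau_n-\tau|\le1/n$ and $|z^{(n)}-z^*|\le e^{-n}$. By (4.1), $\|\phi_{z^{(n)},n}^{\tau_n}-\phi_{z^*,n}^\tau\|=O(1)$. Together with (4.2) and the Borel–Cantelli lemma this yields, with the sign of that jump,

$$\pm Y(\phi_{z^{(n)},n}^{\tau_n})\ge\sqrt8\,n\pm V(\phi_{z^*,n}^\tau)-O(\log n).$$

By the law of the iterated logarithm, $I$ is almost surely active. This includes the critical case $\gamma=\sqrt8$.

On $E_\theta^c$ no interval is active, and we put $\hat\theta=0$. On $E_\theta$ we have $\mathcal K=[\theta/c,\theta c]$ for some $c\ge1$, because $\varrho(\tau,\theta)=1/\cosh(\frac12\log(\tau/\theta))$. Therefore

$$\hat\theta=\Big(\inf_{I\text{ active}}\max I\;\cdot\sup_{I\text{ active}}\min I\Big)^{1/2}$$

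equals $\theta$. ∎

*Proof of (c).* If $\nu(\mathcal A_{\theta_0})=0$, then also $\nu(\mathcal A_{\theta_1})=0$, and (a) applies to both laws. Otherwise, by (b), the event $\{\hat\theta=\theta_0\}$ has positive probability under $\mathbb P_{\theta_0}$ and probability zero under $\mathbb P_{\theta_1}$. ∎

## 5 Parametric minimax rates

Let $d=2$ and fix $\theta_c>0$. Let $\nu$ put mass $a^{-2}$ on the single size $a=\sqrt{32\pi\theta_c}\,\varepsilon$, so that the jump noise has unit variance. For $\theta\le\theta_c$, Theorem 4.3 gives exact identification with probability $1-e^{-T/a^2}$. Above $\theta_c$ we consider the intervals

$$\Theta_\delta=[\theta_c+\delta,\theta_c+2\delta].$$

**5.1 Theorem.** *For all $\delta,\varepsilon\in(0,1]$ and $T\ge1$,*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta_\delta}\mathbb E_\theta\big[(\hat\theta-\theta)^2\big]^{1/2}\asymp\delta\,T^{-1/2}\varepsilon,$$

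*with constants depending only on $\theta_c$.*

**5.2 Remark.** The statement is local: the estimator uses $a$ and $\delta$. The factor $\delta$ has a simple interpretation. A jump can be followed through about $\delta^{-2}$ scales before it is lost among the fluctuations of $V$, and each scale carries information of order one.

To construct the estimator we work in (3.1), where jumps have size $b=\sqrt{32\pi\theta_c}$ and intensity $b^{-2}$. If $T'<2$, then $T\varepsilon^{-2}\le4$ and a constant estimator attains the rate. We therefore assume $T'\ge2$.

For a constant $r\le1/4$, consider the cells $B=z_B+[0,r]^3$ with $z_B\in\mathbb Z^3\cap([0,T'-2]\times[0,L-1]^2)$. Their number is $N\asymp|D|$. Let $\Gamma_n(B)$ be a maximal $e^{-n}$-separated subset of $B$, write $\phi_{z,n}=\phi_{z,n}^{\theta_c}$, and put $\Psi(x)=1-e^{-x}$. For a constant $\delta_0>0$ define

$$A_B=\max_{0\le n\le\delta^{-2}}\;\max_{z\in\Gamma_n(B)}\big(Y(\phi_{z,n})-\sqrt8\,n\big),\qquad U_B=\begin{cases}\Psi(\delta A_B),&\delta\le\delta_0,\\Y(\phi_{z_B,1})^2,&\delta>\delta_0.\end{cases}$$

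Note that $A_B\ge0$, since $\phi_{z,0}=0$. Let $\bar U=N^{-1}\sum_BU_B$.

**5.3 Proposition.** *There are $r,\delta_0,c,C>0$, depending only on $\theta_c$, such that for $\theta$ and $\theta_0<\theta_1$ in $\Theta_\delta$,*

$$\mathbb E_{\theta_0}\bar U-\mathbb E_{\theta_1}\bar U\ge c\,\frac{\theta_1-\theta_0}\delta,\qquad\operatorname{Var}_\theta(\bar U)\le\frac CN.$$

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 5.1.* Let $\hat\theta$ minimise $|\bar U-\mathbb E_\tau\bar U|$ over $\tau\in\Theta_\delta$. Proposition 5.3 gives $|\hat\theta-\theta|\le2c^{-1}\delta\,|\bar U-\mathbb E_\theta\bar U|$. The mean squared error is thus at most $C\delta^2/N\lesssim\delta^2\varepsilon^2/T$.

For the lower bound take $\theta_0=\theta_c+\delta$ and $\theta_1=\theta_0+c'\delta\varepsilon T^{-1/2}$. Since $1-\theta_c/\theta_0\asymp\delta$ and $\nu(\mathbb R)\asymp\varepsilon^{-2}$, Theorem 3.2 gives $H(\mathbb P_{\theta_0},\mathbb P_{\theta_1})\le1$ for small $c'$. By Tsybakov (2009, Theorem 2.2(ii)), every estimator then has error at least $(\theta_1-\theta_0)/2$ with probability at least $(2-\sqrt3)/4$ under one of the two parameters. ∎

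## A Notation

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if the reverse bound holds as well. Constants may change from line to line. In the proof of Theorem 4.3 they may also depend on $T,\varepsilon,\theta,\nu$ and on the jumps that are conditioned on. Unmarked norms of functions are $L^2$-norms, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

A Lévy measure satisfies $\nu(\{0\})=0$ and $\int(a^2\wedge1)\,\nu(da)<\infty$. The jumps $(z,a)$ form a Poisson process with intensity $dz\,\nu(da)$, and $J(f)$ is the sum of the $af(z)$, with the small jumps compensated. A change of compensation adds a constant multiple of $t$ to $X$. This is a deterministic Cameron–Martin shift that does not depend on $\theta$, and we drop it whenever convenient.

The observation is the functional $Y(\phi)=W(S_\theta^*\phi)+J(S_\theta^*\phi)+\varepsilon V(\phi)$, where $S_\theta^*\phi(z)=\langle\phi,h_z^\theta\rangle$. Laws are realised on $\mathbb R^{\mathbb N}$ through an orthonormal basis. By continuity in probability, recording countably many further test functions changes neither absolute continuity nor Hellinger distances. When we condition on jump locations, we record only bounded test functions.

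## B Further proofs

### B.1 Proofs for Section 3

*Proof of Lemma 3.1.* The signals are supported in a fixed box with sides at most $3/4<L$. It suffices to work on $\mathbb R^3$, because restricting the observation and adding independent noise elsewhere preserve all assertions.

Choose a real, even Littlewood–Paley system with $\sum_{j\ge0}\hat\psi_j^2=1$ and $\hat\psi_0\in C_c^\infty$, such that $\hat\psi_j(\omega,\xi)=\hat\psi(e^{-2j}\omega,e^{-j}\xi)$ for $j\ge1$ with $\hat\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$. Put

$$f_0^\theta=b\,(\psi_0*w^\theta,g^\theta),\qquad f_j^\theta=b\,(\psi_j*w^\theta,0),\quad j\ge1.$$

The underlying map $L^2(\mathbb R^3;\mathbb R^2)\to\bigoplus_jL^2$ is an isometry. Its adjoint transforms the observation of Proposition 2.3 into the pair in the lemma. We only have to check (2.1).

The Fourier transform of $\bar p^\theta$ is $(i\omega+\theta|\xi|^2)^{-1}$. Thus $\psi*\bar p^\theta$ is a Schwartz function that depends smoothly on $\theta$. By scaling, for $j\ge1$,

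$$\|\partial_\theta^k(\psi_j*\bar p^\theta)\|_{L^1}\le C_ke^{-2j},\qquad\|\partial_\theta^k(\psi_j*\bar p^\theta)\|\le C_k.$$

The measure $(\omega^2+\theta^2|\xi|^4)^{-1}d\omega\,d\xi$ is invariant under parabolic dilations, and the dilates of $\hat\psi^2$ over all $j\in\mathbb Z$ sum to one. Consequently

$$\|\psi_j*\bar p^\theta\|^2=\frac1{(2\pi)^3}\int_{1\le|\xi|<e}\int_{\mathbb R}\frac{d\omega\,d\xi}{\omega^2+\theta^2|\xi|^4}=\frac1{4\pi\theta}.$$

We have $w^\theta=\bar p^\theta-\bar p^\theta*g^\theta$. By Young's inequality, $(\psi_j*\bar p^\theta)*g^\theta$ and its derivatives in $\theta$ are $O(e^{-2j})$ in both $L^1$ and $L^2$. The term $f_0^\theta$ and its derivatives are bounded in both norms, because $\theta\mapsto w^\theta$ is smooth in $L^1$. This proves the first two bounds in (2.1), and

$$v_j=\frac{b^2}{4\pi\theta}\,j+O(1).$$

For $\theta\ge\theta_0(1-\eta/2)$ the slope is at most $8(1-\eta/2)$. Proposition 2.3 therefore applies with $\eta/2$ in place of $\eta$. ∎

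### B.2 Proofs for Section 4

*Proof of Lemma 4.1.* Put $r=|z-z'|$, and let $\tau'=\theta$ in the case of (4.2). The kernels $p_u$, $u\ge1$, are uniformly bounded. By the semigroup property, the left-hand sides of (4.1) and (4.2) equal

$$4\pi\sqrt{\tau\tau'}\int p_{u(t)}(x-x')\,dt+O(1),\qquad u(t)=\tau(t-s)+\tau'(t-s').$$

The integral is over the common time support, on which

$$u(t)+|x-x'|^2\asymp(t-s\vee s')+r^2. \tag{B.1}$$

Since $p_u(x)\lesssim1+(u+|x|^2)^{-1}$, the part with $t-s\le2r^2$ contributes $O(1)$. For $2r^2<t-s\le1$ we have $t-s'\asymp t-s$ and

$$p_{u(t)}(x-x')=\frac1{4\pi(\tau+\tau')(t-s)}+O\Big(1+\frac{r^2}{(t-s)^2}\Big).$$

Integration gives (4.1) and (4.2).

For (4.3) we work on $\mathbb R^2$ and periodise afterwards. On $\mathbb R^2$ we have $|\partial_u^kp_u(x)|\lesssim(u+|x|^2)^{-1-k}$. As $q_u$ is a second difference,

$$|q_u(x)|+|u\,\partial_uq_u(x)|\lesssim(u+|x|^2)^{-1}\wedge(u+|x|^2)^{-3}.$$

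Now $S_\theta^*\phi_{z,n}^\tau(z')=\sqrt{4\pi\tau}\int q_{u(t)}(x-x')\,dt$, and differentiation in $\theta$ produces the factor $t-s'\le u(t)/\theta$. Use (B.1) and integrate over $0<t-s\vee s'\le1$. ∎

*Proof of Theorem 4.3(b) for $d\ge3$.* We use the original units. Let $r=2^{-n}$ and let $\Gamma$ be a maximal $r^2$-separated subset of $[0,T-r^2]\times\mathbb T^d$. It has $O(r^{-2d-4})$ points. For $\tau\in\{1,2\}$ and $z\in\Gamma$ put

$$\phi_z(t,y)=r^{d-2}\,\mathbf 1(0<t-s\le r^2)\,p_{\tau r^2}(y-x).$$

The function $F_z=S_\theta^*\phi_z$ vanishes for $s'>s+r^2$, and otherwise

$$0\le F_z(z')=r^{d-2}\int_{s\vee s'}^{s+r^2}p_{\tau r^2+\theta(t-s')}(x-x')\,dt\le C_1\big(1+|z-z'|/r\big)^{-d}. \tag{B.2}$$

The same formula shows

$$F_z(z')\le\kappa_\tau(\theta)+o(1),\qquad\kappa_\tau(\theta)=\int_0^1\big(4\pi(\tau+\theta t)\big)^{-d/2}dt,$$

with equality up to $o(1)$ when $|z-z'|\le r^2$. We claim that almost surely

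$$\max_{z\in\Gamma}|Y(\phi_z)|\longrightarrow a^*\kappa_\tau(\theta), \tag{B.3}$$

where $a^*$ is the largest modulus of a jump, and $a^*=0$ if there is none.

Since $d\ge3$, we have $\|\phi_z\|^2\lesssim r^{d-2}$ and $\|F_z\|^2\lesssim r^{d+2}$. The Gaussian terms and any constant drift thus vanish in the limit, uniformly over $\Gamma$.

Let $J_0$ consist of the compensated jumps with $|a|\le a_0$, and put $\lambda=\log(1/r)/(C_1a_0)$. Then

$$\log\mathbb Ee^{\pm\lambda J_0(F_z)}\le\lambda^2r^{-1}\|F_z\|^2\int_{|a|\le a_0}a^2\,\nu(da)\longrightarrow0.$$

Hence $\mathbb P(|J_0(F_z)|>(2d+5)C_1a_0)\lesssim r^{2d+5}$. By the Borel–Cantelli lemma, $J_0$ eventually contributes at most $(2d+5)C_1a_0$ to the maximum. The larger jumps sit at finitely many distinct points, and by (B.2) their responses separate as $r\to0$. Letting $a_0\downarrow0$ along a sequence proves (B.3).

If the limit is zero, put $\hat\theta=0$. Otherwise the two limits determine

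$$\frac{\kappa_1(\theta)}{\kappa_2(\theta)}=\frac{\int_0^\theta(1+u)^{-d/2}\,du}{\int_0^\theta(2+u)^{-d/2}\,du}.$$

This is strictly decreasing in $\theta$, because the ratio of the integrands is strictly decreasing. Inverting it defines $\hat\theta$. ∎

### B.3 Proofs for Section 5

For $f$ on $\mathbb R^3$, let $\|f\|_*$ be the sum of its $L^2$-norms over the unit lattice cubes. For any points $z_B'\in B$, the periodised translates of $f$ satisfy

$$\Big\|\sum_Bf^{\rm per}(\cdot-z_B')\Big\|^2\le CN\|f\|_*^2. \tag{B.4}$$

For $f$ supported in one cube this follows from bounded overlap, and the general case follows by the triangle inequality. Before periodisation, $\|\mathcal E\|_*<\infty$ and $\|\phi_{0,n}\|_*\lesssim\sqrt n$, by the bound on $q_u$ in Appendix B.2.

*Proof of Proposition 5.3.* Steps 1 to 3 concern small $\delta$, and Step 4 the remaining range.

*Step 1: reduction to one jump.* Fix a cell $B$ and assume $\delta\le r^3$. Let $m(\theta,\theta')$ be the mean of $U_B$ when $Y$ is replaced by

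$$V+\sum_{z_k\in B}b\,w_{z_k}^\theta+S_{\theta'}\Big(W+\sum_{z_k\in B}b\,g_{z_k}^\theta\Big)+\sum_{z_k\notin B}b\,h_{z_k}^{\theta'}. \tag{B.5}$$

By (3.2), $m(\theta,\theta)=\mathbb E_\theta U_B$.

Change $\theta'$ to $\theta''$ and consider the largest change in the scanned values. There are at most $\exp(C\delta^{-2})$ of them. By (4.3) and the Gaussian maximal inequality, $W$ contributes at most $C\delta^{-1}|\theta'-\theta''|$ in expectation. The jumps contribute at most $C|\theta'-\theta''|$, since $g^\theta$ is bounded and

$$\int_{B^c}\sup_{z\in B}\mathcal E(z'-z)\,dz'\le C. \tag{B.6}$$

As $U_B$ is $\delta$-Lipschitz in the scanned values for the maximum norm,

$$|m(\theta,\theta')-m(\theta,\theta'')|\le C|\theta'-\theta''|. \tag{B.7}$$

The number of jumps in $B$ is Poisson with mean $\mu=r^3/b^2$. Let $m_k$ be the conditional mean given $k$ jumps. Then $m_0$ does not depend on $\theta$. Apply Lemma 3.1 to one jump at a time, with $\eta=\delta/(\theta_c+\delta)$. Since $0\le U_B\le1$, the function $m_k$ is $Ck/\delta$-Lipschitz in $\theta$, and

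$$|\partial_\theta^2m_1|\le C\delta^{-2}. \tag{B.8}$$

These constants do not depend on $r$, because $B$ has volume at least $\delta$. The terms with $k\ge2$ therefore contribute at most $C\mu^2/\delta$ to the Lipschitz constant of $m$ in $\theta$.

*Step 2: the slope for one jump.* Let $\theta=\theta_c+v\delta$ with $v\in[1,2]$, and let $z^*$ be the only jump in $B$. By (3.2), (4.2) and (4.3), its contribution to (B.5), tested with $\phi_{z,n}$, is

$$(\sqrt8-\beta)\big(n\wedge\ell(z,z^*)\big)+O(1),\qquad\beta=\sqrt8\,\frac{\theta-\theta_c}{\theta+\theta_c}.$$

By (B.6), the jumps outside $B$ contribute $O_{\mathbb P}(1)$ uniformly over the scan. By (4.3),

$$\max_{i\le\delta^{-2}}|W(S_{\theta'}^*\phi_{z^*,i})|=O_{\mathbb P}(\log(1/\delta)).$$

Apply Lemma 4.2 to $\xi=V+S_{\theta'}W$ for all $n\le\delta^{-2}$, with $x=5\log(1/\delta)$. The total exceptional probability is $O(\delta)$. Using all net points for the upper bound and those nearest to $z^*$ for the lower bound, we obtain

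$$A_B=\max_{i\le\delta^{-2}}\big(V(\phi_{z^*,i})-\beta i\big)+O_{\mathbb P}(\log(1/\delta)).$$

Let $\mathsf B$ be a standard Brownian motion. Brownian scaling gives, as $\delta\to0$,

$$m_1(\theta_c+v\delta,\theta')\longrightarrow m_\infty(v):=\mathbb E\,\Psi\Big(\sup_{t\le1}\big(\mathsf B_t-\sqrt2\,vt/\theta_c\big)\Big).$$

The convergence is uniform in $v,\theta',T,\varepsilon$ and the cell. By (B.8) the second derivatives in $v$ are bounded, so the first derivatives converge uniformly as well.

The supremum is attained at an almost surely unique time $t_v>0$. Hence

$$m_\infty'(v)=-\frac{\sqrt2}{\theta_c}\,\mathbb E\Big[t_v\,\Psi'\big(\mathsf B_{t_v}-\sqrt2\,vt_v/\theta_c\big)\Big]<0.$$

By continuity, $m_\infty'\le-2c_0$ on $[1,2]$ for some $c_0>0$ depending only on $\theta_c$. Together with Step 1 we find, for $\delta$ small enough,

$$\mathbb E_{\theta_0}U_B-\mathbb E_{\theta_1}U_B\ge\big(c_0\mu e^{-\mu}-C\mu^2-C\delta\big)\frac{\theta_1-\theta_0}\delta.$$

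Choose first $r$, and then $\delta_0$, so small that the bracket is bounded below by a positive constant.

*Step 3: the variance.* Let $U=\sum_BU_B$, and let $\mathsf D_zU$ be the change caused by an additional jump at $z$. The Gaussian and Poisson Poincaré inequalities (for the latter, see Last and Penrose, 2017, Theorem 18.7) combine by independence to

$$\operatorname{Var}(U)\le\mathbb E\|\nabla_VU\|^2+\mathbb E\|\nabla_WU\|^2+b^{-2}\int_D\mathbb E(\mathsf D_zU)^2\,dz.$$

If $\phi_B$ is a maximising test function in the cell $B$, then

$$\nabla_VU=\delta\sum_B\Psi'(\delta A_B)\,\phi_B,\qquad\nabla_WU=S_\theta^*\nabla_VU.$$

The function $|\phi_{z,n}|$ increases with $n$, and $n\le\delta^{-2}$. By (B.4) and (4.3), both gradients have squared norm at most $CN$. Furthermore,

$$|\mathsf D_{z'}U|\le\sum_B\Big(1\wedge C\sup_{z\in B}\mathcal E(z'-z)\Big)\le C.$$

Since $|D|\asymp N$, we conclude that $\operatorname{Var}(U)\le CN$.

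*Step 4: the range $\delta>\delta_0$.* Write $\phi_B=\phi_{z_B,1}$. It has spatial mean zero, so $Y(\phi_B)$ is centred and

$$\mathbb E_\theta U_B=\|\phi_B\|^2+2\|S_\theta^*\phi_B\|^2.$$

Let $s$ be the time coordinate of $z_B$. At the eigenvalue $\lambda$ of $-\Delta$ and at time $s'$, the spatial Fourier coefficient of $S_\theta^*\phi_B$ has modulus

$$\frac{\sqrt{4\pi\theta_c}}L\,(1-e^{-\lambda})^2\int_{s+e^{-2}}^{s+1}\mathbf 1(t>s')\,e^{-\lambda(\theta_c(t-s)+\theta(t-s'))}\,dt.$$

Each of these is non-increasing in $\theta$. For $\lambda\in[1,200]$ and $s'\in[s,s+\frac12]$, the derivative of its square is at most $-cL^{-2}$. There are at least $cL^2$ such eigenvalues, so $\partial_\theta\mathbb E_\theta U_B\le-c$. This gives the first assertion, because $\delta>\delta_0$.

The cumulant formula gives

$$\operatorname{Var}\Big(\sum_BU_B\Big)=2\sum_{B,B'}\operatorname{Cov}\big(Y(\phi_B),Y(\phi_{B'})\big)^2+b^2\Big\|\sum_B(S_\theta^*\phi_B)^2\Big\|^2.$$

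By Lemma 4.1 the covariances and the functions $S_\theta^*\phi_B$ are uniformly bounded. The right-hand side is therefore at most

$$C\Big\|\sum_B|\phi_B|\Big\|^2+C\Big\|\sum_B|S_\theta^*\phi_B|\Big\|^2,$$

which is $O(N)$ by (B.4). ∎
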